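\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Limits of Semi-Global Stability for Position-Aided Inertial Navigation Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the guaranteed basin of a position-aided navigation observer, that is, the set of initial conditions from which it converges along every admissible motion. We consider time-invariant, locally Lipschitz observers with attitude estimate on $\SO$. We assume that they are uniformly locally asymptotically stable and $C^2$ near zero innovation, and that their auxiliary states, if any, vanish at convergence. With an unknown gyro bias, we prove that the guaranteed basin is never dense: from an open set of initial conditions, arbitrarily short and gentle vertical manoeuvres prevent convergence, although all measurements are exact. At bandwidth $\gamma$, a guarantee that tolerates unit errors in the high-gain coordinates must stop short of $180^\circ$ by an angle of order at least $1/\gamma$. An explicit observer on $\SO\times\R^9$ attains this order up to a factor $\ln\gamma$. Without gyro bias, we construct a smooth fixed-gain observer with eight auxiliary states whose failures, in an open region containing all attitude, position and velocity errors, form one hypersurface that is the same for all motions.
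\end{abstract}

\section{Introduction}
A position-aided inertial navigation system recovers the attitude, velocity and gyro bias of a vehicle from an inertial measurement unit (IMU) with magnetometer and from a position sensor. Nonlinear observers are attractive for this task because they can be certified for large initial errors. Berkane and Tayebi \cite{BT} gave a semi-globally exponentially stable observer on $\SO\times\R^9$, removing the auxiliary state used in \cite{BTM}. They remark, without proof, that smooth observers on this space can do no better. The known obstructions do not go that far. Topology rules out global asymptotic stability on $\SO$ \cite{BB}, also in the robust sense for discontinuous schemes \cite{MT,MST}, but it leaves room for an exceptional set of measure zero. Almost global observers do exist for attitude and gyro bias with known reference vectors \cite{MHP}, and for position-aided navigation without bias \cite{GHM}. Adding biases to the latter construction is listed as open in \cite{B26}. Global results have been obtained by letting the attitude estimate leave $\SO$ \cite{GripACC} or, with landmarks, by letting it jump \cite{WT}.

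Semi-global and almost global results order their quantifiers differently. The set certified in \cite{BT} is valid for all admissible motions at once. An almost global theorem fixes the motion first, and its exceptional set may depend on that motion. The distinction disappears when the error dynamics are autonomous, as in \cite{BaBo}, but in general the exceptional sets of different motions may sweep out an open set. We ask whether a suitable design can prevent this, so that the guarantee of \cite{BT} becomes almost global.

We answer this question for the observers that we call regular. They are uniformly locally asymptotically stable and $C^2$ near zero innovation, and they may have any number of auxiliary states that vanish at convergence. With an unknown gyro bias the answer is negative (Theorem \ref{th:open}), so the remark of \cite{BT} is correct for guarantees that do not depend on the motion. We then bound the gain that a regular observer needs in order to tolerate attitude errors up to $\pi-\delta$ together with unit errors in the high-gain coordinates. It grows at least like $1/\delta$ (Theorem \ref{th:gain}), and $\delta^{-1}\ln(1/\delta)$ suffices on $\SO\times\R^9$ (Theorem \ref{th:sat}). The sufficient conditions in \cite{BT} require a gain of order at least $\delta^{-4}$. Finally, without bias and with auxiliary states, the obstruction disappears (Theorem \ref{th:free}). We know of no earlier lower bounds of either kind. Sections \ref{sec:back} and \ref{sec:prob} fix the notation and the problem, Section \ref{sec:low} states the lower bounds, Section \ref{sec:design} presents the two observers, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

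\section{Background}\label{sec:back}
We write $\|\cdot\|$ for the Euclidean norm, $[x]_\times y=x\times y$, and $e_3=[0,0,1]^\top$. Vectors of $\R^3$ are identified with pure quaternions, so that $xy=-x^\top y+x\times y$. The scalar part, vector part and conjugate of $A\in\mathbb H$ are $\re A$, $\im A$ and $A^*$. Recall that $\re(AB)=\re(BA)$. A unit quaternion $Q=q_0+q$ represents $R\in\SO$ if $Rx=QxQ^*$ for all $x$. The rotation angle $\theta\in[0,\pi]$ then satisfies $|q_0|=\cos(\theta/2)$, and $\|x-R^\top x\|=2\|q\times x\|$.

For $c>0$ let $\mathbf{sat}_c(x):=\min(1,c/\|x\|)x$. With $s_+:=\max(s,0)$, we use the parameter projection
\[
\mathbf P_c(\hat b,\mu):=\mu-\min\{1,(\|\hat b\|/c-1)_+\}\,(\hat b^\top\mu)_+\,\hat b/\|\hat b\|^2,
\]
which equals $\mu$ when $\|\hat b\|\le c$. It is locally Lipschitz, and the ball $\|\hat b\|\le2c$ is forward invariant for $\dot{\hat b}=\mathbf P_c(\hat b,\mu)$. Moreover, for $\|b\|\le c$ (see \cite[Section 2]{BTM}),
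\begin{equation}\label{eq:proj}
(\hat b-b)^\top\mathbf P_c(\hat b,\mu)\le(\hat b-b)^\top\mu,\qquad\|\mathbf P_c(\hat b,\mu)\|\le\|\mu\|.
\end{equation}
We also need the following invariance theorem.

\begin{lemma}[Bony {\cite[Th\'eor\`eme 2.1]{Bony}}]\label{lem:bony}
Let $K$ be relatively closed in an open set $U\subset\R^j$. Call $\mathbf n\ne0$ an exterior normal to $K$ at $\xi\in K$ if the open ball with centre $\xi+\mathbf n$ and radius $\|\mathbf n\|$ lies in $U\setminus K$. If a locally Lipschitz vector field on $U$ is orthogonal to all exterior normals, then each of its integral curves that meets $K$ is contained in $K$.
\end{lemma}

\section{Problem Formulation}\label{sec:prob}
We use the model of \cite{BT}. The attitude $R$, position $p$, velocity $v$ and gyro bias $b$ satisfy
\[
\dot R=R[\omega]_\times,\qquad\dot p=v,\qquad\dot v=ge_3+a_I,\qquad\dot b=0,
\]
and the measurements are
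\[
\omega^y=\omega+b,\qquad a_B=R^\top a_I,\qquad m_B=R^\top m,\qquad y=p.
\]
Here $m$ is the known magnetic field, normalized to $\|m\|=1$. The output $C_pp$ of \cite{BT}, where $C_p$ has rank three, is equivalent to $y=p$. A \emph{motion} is a pair $u=(\omega,a_I)$ of functions on $[0,\infty)$, with $\omega$ continuous and $a_I$ of class $C^1$. It is \emph{admissible} if it obeys the following bounds.

\begin{assumption}\label{as}
For all $t\ge0$ one has $\|m\times a_I\|\ge c_0$, $\|a_I\|\le c_2$, $\|\dot a_I\|\le c_3$ and $\|\omega\|\le c_4$. The bias satisfies $\|b\|\le c_5$. The constants satisfy $0<c_0<g\|m\times e_3\|$, $c_2>g$, $c_3,c_4>0$ and $c_5\ge0$.
\end{assumption}

These are the bounds of \cite{BT}, whose lower bound $c_1$ on $\|a_I\|$ can be taken equal to $c_0$. The conditions on the constants say that \emph{steady flight}, $\omega=0$ and $a_I=-ge_3$, is admissible with some margin.

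An \emph{observer} is a system
\[
\dot z=f(z,\omega^y,a_B,m_B,y),\qquad z=(\hat R,\hat p,\hat v,\hat b,w)\in\SO\times\R^6\times\mathcal B\times\R^n,
\]
where $f$ is defined and locally Lipschitz for $m_B\times a_B\ne0$. The set $\mathcal B$ is either $\R^3$ or a forward invariant closed ball about the origin of radius at least $c_5$. The auxiliary state $w$ is absent if $n=0$. We put $\tilde R:=R\hat R^\top$, $\tilde p:=p-\hat p$, $\tilde v:=v-\hat v$ and $\tilde b:=b-\hat b$. From now on $\theta$ is the rotation angle of $\tilde R$, and $\tilde Q=q_0+q$ is a quaternion representing $\tilde R$, chosen continuously in time. The size of the error is
\[
\ell:=\theta+\|\tilde p\|+\|\tilde v\|+\|\tilde b\|+\|w\|.
\]
The observer \emph{converges} if its solution exists for all $t\ge0$ and $\ell(t)\to0$.

\begin{definition}
An observer is \emph{regular} if the following hold.

(R1) There are $r_0>0$ and a class $\mathcal{KL}$ function $\varpi$ such that, for every admissible motion, $\ell(0)\le r_0$ implies $\ell(t)\le\varpi(\ell(0),t)$ for all $t\ge0$.

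(R2) The map $f$ is $C^2$ near each point at which $y=\hat p$, $\hat Rm_B=m$, $\hat b=0$, $w=0$ and $\|a_B\|=g$.
\end{definition}

Condition (R1) is uniform local asymptotic stability. Condition (R2) allows saturations and projections such as those in \cite{BT,BTM}, which are inactive at these points. No symmetry or particular form of the correction terms is assumed.

An \emph{initial condition} consists of the initial states of both the vehicle and the observer. The \emph{guaranteed basin} is the set of initial conditions from which the observer converges for every admissible motion. Our objective is to find how large it can be.

\section{Lower Bounds}\label{sec:low}
The first result holds however small the bias bound is and however large the gains are.

\begin{theorem}\label{th:open}
Let Assumption \ref{as} hold with $c_5>0$, and consider any regular observer. For every $\epsilon>0$ and $k\in\mathbb N$ there exist a smooth function $\varphi$, supported in $(0,\epsilon)$ and with $\|\varphi\|_{C^k}\le\epsilon$, and a nonempty open set $\mathcal O$ of initial conditions such that:
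\begin{enumerate}
\item $\|\tilde p\|+\|\tilde v\|+\|\tilde b\|+\|w\|<\epsilon$ on $\mathcal O$;
\item the motions
\begin{equation}\label{eq:man}
\omega=0,\qquad a_I(t)=-(1+s\varphi(t))ge_3,\qquad s\in[0,1],
\end{equation}
are admissible;
\item from each point of $\mathcal O$, the observer converges for $s=0$ and fails to converge for some $s\in(0,1]$.
\end{enumerate}
In particular, the guaranteed basin is neither dense nor of full measure.
\end{theorem}
\begin{proof}
See Appendix \ref{app:open}.
\end{proof}

In \eqref{eq:man} the vehicle never rotates, and it is in steady flight after time $\epsilon$. The value of $s$ depends on the initial condition, so the theorem is compatible with almost global convergence for each fixed motion. In that case it shows that the exceptional set has to move with the motion.

The proof rests on free fall, even though free fall is not admissible. Suppose that small vertical manoeuvres did not move the boundary of the set of solutions with $\tilde Q\to1$. This boundary would then be invariant under linear combinations of the corresponding vector fields. At zero innovation, one such combination describes a vehicle and an estimate falling together. The observer applies no correction during that fall, so a small bias error turns $\tilde R$ through a full revolution and carries the state across the boundary.

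To quantify the loss, we measure gains in the usual high-gain coordinates. For $\gamma>0$, with $\hat Q$ representing $\hat R$, put
\[
Z:=(\hat Q,\ \gamma^2\hat p/g,\ \gamma\hat v/g,\ \hat b/\gamma,\ w),\qquad\bar y:=\gamma^2y/g,\qquad Z_0:=(1,0,0,0,0),
\]
and write the observer as $\dot Z=\gamma f_\gamma(Z,\bar y,\omega^y,a_B,m_B)$.

\begin{definition}
The observer has \emph{bandwidth $\gamma$ with constant $L\ge1$} if $f_\gamma$ is bounded by $L$ and $L$-Lipschitz in $(Z,\bar y)$ on the set $\|Z-Z_0\|\le1$, $\|\bar y\|\le1$, whenever $\omega^y=0$, $m_B=m$, $\|a_B\|=g$ and $\|m\times a_B\|\ge c_0$.
\end{definition}

Every observer satisfies this definition for some $L$, and $L\gamma$ plays the role of its gain. Let $\mathcal N(\delta,\gamma)$ be the set of initial conditions, with $\hat b\in\mathcal B$, such that
\[
\theta\le\pi-\delta,\qquad\gamma^2\|\tilde p\|\le g,\qquad\gamma\|\tilde v\|\le g,\qquad\|\hat b\|\le\gamma,\qquad\|w\|\le1.
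\]

\begin{theorem}\label{th:gain}
Let Assumption \ref{as} hold with $c_5>0$, and let $\gamma\ge c_5$ and $\delta\in(0,\pi)$. If a regular observer has bandwidth $\gamma$ with constant $L$ and its guaranteed basin contains $\mathcal N(\delta,\gamma)$, then
\[
\delta>\frac{\min\{c_3/g,\ c_4,\ c_5\}}{6L\gamma}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:gain}.
\end{proof}

\section{Observer Design and Stability Analysis}\label{sec:design}
We now show that Theorem \ref{th:gain} is nearly tight and that Theorem \ref{th:open} needs the bias. Both observers use the known signals
\[
\hat a:=\hat Ra_B,\qquad\hat m:=\hat Rm_B,\qquad e_p:=\gamma^2(y-\hat p),
\]
and both have the form
\begin{equation}\label{eq:obs}
\dot{\hat R}=\hat R[\omega^y-\hat b]_\times+[\sigma]_\times\hat R,\qquad
\dot{\hat p}=\hat v+2\gamma(y-\hat p),\qquad
\dot{\hat v}=ge_3+\hat a+e_p.
\end{equation}
With $e_v:=\gamma\tilde v-e_p$, $d:=a_I-\hat a=(I-\tilde R^\top)a_I$ and $\Omega:=\sigma+\hat R\tilde b$, the errors satisfy
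\begin{equation}\label{eq:err}
\dot{\tilde Q}=-\tfrac12\tilde Q\Omega,\qquad\dot e_p=\gamma(e_v-e_p),\qquad\dot e_v=\gamma(d-e_v),
\end{equation}
and
\begin{equation}\label{eq:d}
\|d\|\le2c_2\|q\|,\qquad\|\dot d\|\le2c_3\|q\|+c_2\|\Omega\|.
\end{equation}

The first observer has no auxiliary state. With $\hat r:=\hat m\times\hat a$ and $r:=m\times(\hat a+e_p)$, it is given by \eqref{eq:obs} and
\begin{equation}\label{eq:sat}
\begin{gathered}
\sigma=\mathbf{sat}_{12c_5}(\kappa\gamma\sigma_0),\qquad
\sigma_0:=\hat m\times m+\frac{\hat r\times r+(\hat m\times\hat r)\times(m\times r)}{\|\hat r\|^2},\\
\dot{\hat b}=\mathbf P_{c_5}(\hat b,-c_5\hat R^\top\sigma),\qquad\mathcal B=\{\|\hat b\|\le2c_5\}.
\end{gathered}
\end{equation}
This is a complementary filter \cite{MHP} built on the TRIAD frame \cite{SO}. The saturation limits the damage done while $e_p$ is still a poor estimate of $d$. Afterwards, the equal weights on the three frame vectors keep the correction close to the axis of the error.

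\begin{theorem}\label{th:sat}
Let Assumption \ref{as} hold with $c_5>0$. There are $\kappa,\gamma_0,C_0,L>0$, depending only on the constants in that assumption, with the following property. For $\gamma\ge\gamma_0$, the observer \eqref{eq:obs}, \eqref{eq:sat} is regular and has bandwidth $\gamma$ with constant $L$. It converges exponentially along every admissible motion whenever $\|\hat b(0)\|\le2c_5$ and
\begin{equation}\label{eq:basin}
\theta(0)\le\pi-\frac{C_0}{\gamma}\ln\big(\gamma(2+\|\tilde p(0)\|+\|\tilde v(0)\|)\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:sat}.
\end{proof}

The guaranteed basin therefore contains $\mathcal N(\delta,\gamma)$ with $\delta=O(\ln\gamma/\gamma)$, which matches Theorem \ref{th:gain} up to the logarithm. By comparison, the conditions on $\mu$ and $k_R$ at the end of the proof in \cite{BT} force $k_R$ to grow at least like $\sin^{-4}(\delta/2)$.

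The second observer is for $c_5=0$, so $\hat b\equiv0$. Fix a smooth map $\nu:\R^3\to\R^3$ such that $\nu(x)$ is $x$ times a factor in $[0,1]$, with $\nu(x)=x$ for $\|x\|\le2c_2$ and $\nu(x)=0$ for $\|x\|\ge3c_2$. The auxiliary state is $w=(w_1,w_2)\in\mathbb H^2$. Using quaternion products, we set
\begin{equation}\label{eq:free}
\begin{gathered}
\sigma=2\kappa\gamma\im S,\qquad
S:=1+\hat mm+\hat aw_1-w_1\hat a+\big(4w_2-4w_1-\nu(e_p)\big)e_p,\\
\dot w_1=\gamma(w_2-w_1+\kappa Sw_1),\qquad
\dot w_2=\gamma(\nu(e_p)-w_2+\kappa Sw_2).
\end{gathered}
\end{equation}
The design uses the relations $a_I\tilde Q=\tilde Q\hat a$ and $m\tilde Q=\tilde Q\hat m$, whose linearity in the quaternion is familiar from attitude filtering \cite{CBO}. The terms in \eqref{eq:free} are chosen so that the function
\[
F:=\re(\tilde QN),\qquad N:=1+\kappa\big(w_1e_v+(2w_1-w_2)e_p\big),
\]
satisfies $\dot F=\kappa\gamma(\re S)F$ along every motion. Finally, put
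\[
E:=\max\{1,\ \|e_p\|/(14c_2),\ \|e_v\|/(14c_2)\}.
\]

\begin{theorem}\label{th:free}
Let Assumption \ref{as} hold with $c_5=0$. There is $\kappa>0$, depending only on $c_0,c_2,c_3$ and $\nu$, such that for every $\gamma\ge1/\kappa$ the smooth observer \eqref{eq:obs}, \eqref{eq:free} is regular and has the following property. For every admissible motion and every initial condition with $\|w(0)\|E(0)\le1$, one has $\|N-1\|\le1/2$ at all times, and the observer converges if and only if $F(0)\ne0$. The convergence is then exponential.
\end{theorem}
\begin{proof}
See Appendix \ref{app:free}.
\end{proof}

Since $N\ne0$, the failures in the open region $\|w\|E<1$ form the smooth hypersurface $F=0$, which does not depend on the motion. This region contains all initial conditions with small $\tilde p$, $\tilde v$ and $w$, so the conclusion of Theorem \ref{th:open} is false for $c_5=0$. If $w(0)=0$, then $F(0)=q_0(0)$. One choice of gains then gives convergence from every attitude error below $180^\circ$, whatever the position and velocity errors.

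\section{Conclusion}\label{sec:conc}
For regular observers and an unknown gyro bias, the motion-independent guarantee of \cite{BT} cannot be made almost global. It can be made much cheaper: the angle lost at bandwidth $\gamma$ can be reduced to order $\ln\gamma/\gamma$, though not below order $1/\gamma$. Without bias, auxiliary states allow the exceptional set to be held fixed. We have not closed the logarithmic gap or estimated the size of $\mathcal O$. Our lower bounds do not cover auxiliary states that persist at convergence, such as Riccati matrices, or guarantees made for one prescribed value of $w(0)$ only. We also do not know whether the auxiliary states in Theorem \ref{th:free} can be removed.

\appendices
\section{Proof of Theorem \ref{th:open}}\label{app:open}
We work on the double cover of the space of initial conditions whose points $\xi$ also record a choice of $\tilde Q$. This is the classical lift behind the unwinding phenomenon \cite{BB,MST}. For an admissible motion $u$, let $D^u_\pm$ be the set of $\xi$ from which the observer converges with $\tilde Q\to\pm1$.

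\begin{lemma}\label{lem:sign}
The sets $D^u_\pm$ are open and disjoint. If the observer converges for every member of a continuous family of pairs $(\xi,u)$ with a connected parameter set, then the limit of $\tilde Q$ is the same for all members. Here motions carry the topology of locally uniform convergence.
\end{lemma}
\begin{proof}
Decrease $r_0$ so that $\varpi(r_0,0)<\pi$. Time shifts of admissible motions are admissible. By (R1), once $\ell<r_0$ the observer converges and $q_0$ no longer vanishes. Thus $\xi\in D^u_\pm$ if and only if $\ell<r_0$ and $\pm q_0>0$ at some finite time. By continuous dependence of solutions, this condition is open in $(\xi,u)$. Both claims follow.
\end{proof}

We keep this value of $r_0$. We may assume that $k\ge1$ and that $\epsilon$ is small. Then \eqref{eq:man} is admissible for every $\varphi$ in the set $\mathcal P$ of smooth functions supported in $(0,\epsilon)$ with $\|\varphi\|_{C^k}\le\epsilon$. Write $D^\varphi_\pm$ for the sets associated with \eqref{eq:man} at $s=1$. In particular, $D^0_\pm$ belong to steady flight.

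\emph{Step 1: an integral curve from $D_+^0$ to $D_-^0$.}
Consider a point at which $y=\hat p$, $\hat Rm_B=m$, $\hat b=0$ and $w=0$, and suppose that the constant motion $(\omega^y,\hat Ra_B)$ is admissible. The same arguments of $f$ occur at time zero for a vehicle in state $(\hat R,\hat p,\hat v,0)$ that performs this motion. For that vehicle $\ell(0)=0$, so $\ell\equiv0$ by (R1). Hence, at such a point,
\begin{equation}\label{eq:copy}
\dot{\hat R}=\hat R[\omega^y]_\times,\quad\dot{\hat p}=\hat v,\quad\dot{\hat v}=ge_3+\hat Ra_B,\quad\dot{\hat b}=0,\quad\dot w=0.
\end{equation}

Let $X(\xi,h)$ be the vector field of the vehicle and the observer for $\omega=0$ and $a_I=-(1+h)ge_3$. Fix $0<\beta<\min\{c_4,c_5,r_0,\epsilon\}$ and consider
\[
\Sigma:=\{R=I,\ b=\beta m,\ \hat Rm=m,\ \tilde p=\tilde v=0,\ \hat b=0,\ w=0\}.
\]
By (R2), $X$ is $C^2$ near $\Sigma\times\{0\}$. Thus the vector fields
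\[
X_0:=X(\cdot,0),\qquad X_1:=\partial_hX(\cdot,0),\qquad Y:=X_0-X_1
\]
are $C^1$ near $\Sigma$. Rotations about $m$ preserve $\|a\|$ and $\|m\times a\|$, so \eqref{eq:copy} applies on $\Sigma$ for small $|h|$. There,
\[
\dot{\hat R}=\hat R[\beta m]_\times,\qquad\dot v=ge_3-(1+h)ge_3,\qquad\dot{\hat v}=ge_3-(1+h)g\hat Re_3,
\]
and the remaining components do not depend on $h$. On $\Sigma$, the field $Y$ is therefore obtained by putting $h=-1$ in these formulas. It has the integral curve $\Gamma:[0,2\pi/\beta]\to\Sigma$ given by
\[
\hat R=\exp(\beta t[m]_\times),\quad\tilde Q=\exp(-\beta tm/2),\quad v=\hat v=gte_3,\quad p=\hat p=\tfrac12gt^2e_3.
\]
At both ends $\ell=\beta<r_0$, while $\tilde Q$ goes from $1$ to $-1$. Hence
\begin{equation}\label{eq:ends}
\Gamma(0)\in D^0_+,\qquad\Gamma(2\pi/\beta)\in D^0_-.
\end{equation}
Choose an open neighbourhood $U$ of this compact curve such that $X$ is $C^2$ on $U$ for all sufficiently small $|h|$. Shrink $U$ so that, on $U$, item 1 of the theorem holds and $\|b\|,\|\hat b\|<c_5$.

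\emph{Step 2: some manoeuvre moves the basin.}
Let $K:=U\cap\overline{D^0_+}$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
K\subset\overline{D^\varphi_+}\qquad\text{for all }\varphi\in\mathcal P.
\end{equation}
Work in a chart, and let $\mathbf n$ be an exterior normal to $K$ at $\xi$. A differentiable curve in $K$ that passes through $\xi$ has velocity orthogonal to $\mathbf n$ there, because its distance to $\xi+\mathbf n$ is minimal at $\xi$.

The local flow $\Phi_t$ of $X_0$ preserves $D^0_+$ in both time directions. Thus $\Phi_t(\xi)\in K$ for small $|t|$, which gives $\mathbf n^\top X_0(\xi)=0$.

Next, take a small $T\in(0,\epsilon)$ and a smooth $\psi\ge0$ supported in $(0,T)$ with $\int\psi=1$. For small $s$ of either sign, $s\psi\in\mathcal P$. Let $\Phi^{s\psi}_T$ be the solution map of this manoeuvre over $[0,T]$, and put $\Psi_s:=\Phi_{-T}\circ\Phi^{s\psi}_T$. This map is defined and continuous near $\xi$. Since the flight is steady after time $T$, it sends points of $D^{s\psi}_+$ into $D^0_+$. By \eqref{eq:contra}, $\Psi_s(\xi)\in K$. As $\Psi_0(\xi)=\xi$, the variational equation gives
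\[
0=\mathbf n^\top\frac{\partial\Psi_s(\xi)}{\partial s}\Big|_{s=0}
=\int_0^T\psi(t)\,\mathbf n^\top\big(\partial_\xi\Phi_t(\xi)\big)^{-1}X_1(\Phi_t(\xi))\,dt.
\]
Letting $T\to0$ yields $\mathbf n^\top X_1(\xi)=0$.

Hence $Y$ is orthogonal to every exterior normal to $K$. Lemma \ref{lem:bony}, applied in finitely many charts along $\Gamma$, shows that $\Gamma(2\pi/\beta)\in K$. This contradicts \eqref{eq:ends}, because $D^0_-$ is open and disjoint from $D^0_+$.

\emph{Step 3: the open set.}
By Step 2 there is $\varphi\in\mathcal P$ for which the open set $U\setminus\overline{D^\varphi_+}$ meets $\overline{D^0_+}$. Consequently
\[
\mathcal O':=(U\cap D^0_+)\setminus\overline{D^\varphi_+}
\]
is open and nonempty. Let $\xi\in\mathcal O'$. If the observer converged from $\xi$ for every $s\in[0,1]$ in \eqref{eq:man}, Lemma \ref{lem:sign} would give $\xi\in D^\varphi_+$, which is false. The image $\mathcal O$ of $\mathcal O'$ under the covering map has all the stated properties. \hfill$\blacksquare$

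\section{Proof of Theorem \ref{th:gain}}\label{app:gain}
The lift of $\mathcal N(\delta,\gamma)$ consists of two parts $\mathcal N_\pm$, on which $\pm q_0\ge\sin(\delta/2)$. For a fixed vehicle state, each part is the product of a spherical cap and of balls, so it is connected. Since $\gamma\ge c_5$, it contains a point with $\ell=0$. By Lemma \ref{lem:sign}, $\mathcal N_\pm\subset D^u_\pm$ for every admissible $u$. Therefore no solution can pass from one part to the other.

Let $\beta:=\min\{c_3/g,c_4,c_5\}$ and suppose that $\delta\le\beta/(6L\gamma)$. Then $\delta\le1/6$. Put $T:=3\delta/\beta$, so that $\gamma T\le L\gamma T\le1/2$. Consider two vehicles that start with $p=v=0$ and have
\[
R_\pm(t)=\exp(\vartheta_\pm(t)[m]_\times),\quad\vartheta_\pm(t):=\pi\mp(\delta-\beta t),\quad b_\pm=\mp\beta m,\quad a_B=-g\exp(\pi[m]_\times)e_3.
\]
Their motions are $\omega_\pm=\pm\beta m$ and $a_{I\pm}=-g\exp((\vartheta_\pm-\pi)[m]_\times)e_3$. Both are admissible by the choice of $\beta$. Both produce $\omega^y=0$, $m_B=m$ and the same $a_B$.

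On $[0,T]$ one has $|\vartheta_\pm-\pi|\le2\delta$, and hence $\|\dot v_\pm\|\le2g\delta$. It follows that
\[
\gamma\|v_\pm\|/g\le\delta,\qquad\|\bar y_\pm\|\le\delta/4.
\]
Start the observer at $Z_0$ in both cases. The bound on $f_\gamma$ and Gronwall's inequality give, on $[0,T]$,
\[
\|Z_\pm-Z_0\|\le\tfrac12,\qquad\|Z_+-Z_-\|\le\tfrac\delta2\big(\exp(L\gamma T)-1\big)\le\tfrac\delta3.
\]
In particular, all the inequalities defining $\mathcal N(\delta,\gamma)$, except possibly the one on $\theta$, hold on $[0,T]$.

Let $Q_\pm:=\exp(\vartheta_\pm m/2)$. The scalar parts of the two errors are the inner products $q_0^\pm=\langle Q_\pm,\hat Q_\pm\rangle$. At time zero $q_0^\pm=\pm\sin(\delta/2)$, so the two solutions start in $\mathcal N_+$ and $\mathcal N_-$ respectively. At time $T$ one has $Q_--Q_+=2\sin\delta$ and $\re\hat Q_+=1-\frac12\|\hat Q_+-1\|^2\ge7/8$. Therefore
\[
q_0^--q_0^+=\langle Q_--Q_+,\hat Q_+\rangle+\langle Q_-,\hat Q_--\hat Q_+\rangle\ge\tfrac74\sin\delta-\tfrac\delta3>\delta\ge2\sin(\delta/2).
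\]
Thus $q_0^+(T)<-\sin(\delta/2)$ or $q_0^-(T)>\sin(\delta/2)$. One of the solutions has passed to the other part, a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:sat}}\label{app:sat}
Below, $c$ and $C$ denote positive constants that may change from line to line and depend only on the constants in Assumption \ref{as}. We take $\kappa\le1$ and $\kappa\gamma\ge\max\{1,24c_5\}$. Let $\zeta:=(e_v-d,e_p-d)$ and $\varsigma:=(q,\zeta)$. By \eqref{eq:err},
\begin{equation}\label{eq:zeta}
\tfrac{d}{dt}\|\zeta\|^2\le-\gamma\|\zeta\|^2+3\|\zeta\|\|\dot d\|.
\end{equation}
The vectors $x_1=\hat m$, $x_2=\hat r/\|\hat r\|$ and $x_3=x_1\times x_2$ are orthonormal, and $\|\hat r\|=\|m\times a_I\|\ge c_0$. Moreover $r=\tilde R\hat r+m\times(e_p-d)$ and $\sum_ix_i\times\tilde Rx_i=4q_0q$. Hence
\begin{equation}\label{eq:s0}
\|\sigma_0-4q_0q\|\le2\|\zeta\|/c_0.
\end{equation}

\emph{Step 1: the transient.}
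Since $\|\tilde b\|\le3c_5$ and $\|\Omega\|\le15c_5$, solutions are complete and $\|\dot d\|\le C$. By \eqref{eq:zeta}, $\|\zeta(t)\|\le\|\zeta(0)\|\exp(-\gamma t/2)+C/\gamma$. Put
\[
t_1:=\frac2\gamma\ln(1+\gamma\|\zeta(0)\|)\le\frac C\gamma\ln\big(\gamma(2+\|\tilde p(0)\|+\|\tilde v(0)\|)\big).
\]
For $t\ge t_1$ the right side of \eqref{eq:s0} is at most $C_1/\gamma$, where $C_1$ does not depend on $\kappa$ or $\gamma$. Require $\kappa C_1\le12c_5$, and define $\theta_*\in(0,\pi/6]$ by $\sin\theta_*=12c_5/(\kappa\gamma)$. If $\mathbf n$ is the unit axis of $\tilde R$, then $4q_0q=2\sin\theta\,\mathbf n$, so
\begin{equation}\label{eq:s1}
\|\sigma_0-2\sin\theta\,\mathbf n\|\le\sin\theta_*\qquad(t\ge t_1).
\end{equation}

\emph{Step 2: large angles.}
Let $t\ge t_1$ and $\theta\in[\theta_*,\pi-\theta_*]$. By \eqref{eq:s1}, $\mathbf n^\top\sigma_0\ge\sin\theta\ge\sin\theta_*$ and $\|\sigma_0\|\le3\sin\theta$. Thus $\sigma=12c_5\sigma_0/\|\sigma_0\|$ and $\mathbf n^\top\sigma\ge4c_5$, which gives
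\[
\dot\theta=-\mathbf n^\top\Omega\le-c_5.
\]
Also $\theta(t_1)\le\theta(0)+15c_5t_1$. Once $\kappa$ is fixed, we can choose $C_0$ so that \eqref{eq:basin} implies $\theta(t_1)<\pi-\theta_*$. Then $\theta$ enters $[0,\theta_*]$ in finite time and stays there. From then on $\|\sigma_0\|\le3\sin\theta_*$, so
\begin{equation}\label{eq:loc}
\sigma=\varrho\kappa\gamma\sigma_0\quad\text{with }\varrho\in[1/3,1],\qquad q_0^2\ge1/2.
\end{equation}

\emph{Step 3: exponential convergence.}
Assume \eqref{eq:loc} and let $H:=\|\varsigma\|^2$. We have $\frac d{dt}\|q\|^2=-q_0q^\top\Omega$ and $\|\sigma\|\le C\kappa\gamma\|\varsigma\|$. Together with \eqref{eq:d}, \eqref{eq:zeta} and \eqref{eq:s0}, this gives
\[
\dot H\le-\tfrac23\kappa\gamma\|q\|^2-\gamma\|\zeta\|^2+C\kappa\gamma\|\zeta\|\|\varsigma\|+C\|\varsigma\|\|\tilde b\|.
\]
By Young's inequality, the third term is at most $\frac13\kappa\gamma\|q\|^2+C\kappa\gamma\|\zeta\|^2$. We can therefore fix $\kappa$ so small that
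\[
\dot H\le-c\gamma\|\varsigma\|^2+C\|\varsigma\|\|\tilde b\|.
\]
For the bias we add a cross term, as in \cite{GripTAC,BT}:
\[
W_b:=\frac{\|\tilde b\|^2}{2c_5}+2q_0q^\top\hat R\tilde b.
\]
By \eqref{eq:proj}, the derivative of the first term is at most $\sigma^\top\hat R\tilde b$. By \eqref{eq:err}, $\|\frac d{dt}(2q_0q)+\Omega\|\le C\|q\|\|\Omega\|\le C\|q\|$. The angular velocity of $\hat R$ is bounded by $C$, and $\|\dot{\hat b}\|\le C\gamma\|\varsigma\|$. Hence
\[
\dot W_b\le-\|\tilde b\|^2+C\|\varsigma\|\|\tilde b\|+C\gamma\|\varsigma\|^2.
\]
For a sufficiently large constant $M$, independent of $\gamma$, the function $W:=MH+W_b$ is bounded above and below by positive multiples of $\|\varsigma\|^2+\|\tilde b\|^2$, and
\[
\dot W\le-\gamma\|\varsigma\|^2-\|\tilde b\|^2+C\|\varsigma\|\|\tilde b\|.
\]
For large $\gamma_0$ this yields $\dot W\le-cW$. For fixed $\gamma$, $\sqrt W$ is comparable to $\ell$ uniformly in the motion, so the convergence is exponential. Condition \eqref{eq:loc} also holds on a small sublevel set of $W$, which proves (R1). At the points in (R2) one has $\sigma_0=0$ and $\hat b=0$, so the observer is smooth near them.

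\emph{Step 4: bandwidth.}
In the scaled coordinates, $\sigma_0$ and the position and velocity components of $f_\gamma$ are smooth functions that do not depend on $\gamma$. For $\omega^y=0$ the attitude component is
\[
\tfrac12\mathbf{sat}_{12c_5/\gamma}(\kappa\sigma_0)\hat Q-\tfrac12\hat Q\,\hat b/\gamma,
\]
and every saturation is $1$-Lipschitz. The bias component is $\gamma^{-2}\mathbf P_{c_5}(\hat b,-c_5\hat R^\top\sigma)$. The two arguments of $\mathbf P_{c_5}$ stay in a fixed compact set and are $C\gamma$-Lipschitz in $(Z,\bar y)$. Thus $L$ can be chosen independently of $\gamma\ge1$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:free}}\label{app:free}
A prime denotes differentiation with respect to $\tau=\gamma t$. The constants $c$ and $C$ depend only on $c_0,c_2,c_3$ and $\nu$. Write $\nu$ for $\nu(e_p)$, and put
\begin{equation}\label{eq:lam}
\lambda:=\re S=\tfrac12\|m-\hat m\|^2+\nu^\top e_p+4\re\big((w_2-w_1)e_p\big).
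\end{equation}

\emph{Step 1: the invariant hypersurface.}
By \eqref{eq:err} and \eqref{eq:free}, $\tilde Q'=-\kappa\tilde Q(S-\lambda)$ and
\begin{align*}
(N'-\kappa SN)/\kappa&=(w_2-w_1)e_v+w_1(d-e_v)+(3w_2-2w_1-\nu)e_p+(2w_1-w_2)(e_v-e_p)-S\\
&=w_1d+(4w_2-4w_1-\nu)e_p-S\\
&=w_1a_I-\hat aw_1-(1+\hat mm).
\end{align*}
The relations $a_I\tilde Q=\tilde Q\hat a$ and $m\tilde Q=\tilde Q\hat m$ give
\[
\re(\tilde Qw_1a_I)=\re(a_I\tilde Qw_1)=\re(\tilde Q\hat aw_1),\qquad
\re(\tilde Q\hat mm)=\re(m\tilde Qm)=-\re\tilde Q.
\]
Therefore $\re(\tilde Q(N'-\kappa SN))=0$, that is,
\begin{equation}\label{eq:F}
F'=\kappa\lambda F.
\end{equation}
Convergence implies $|F|\to1$, so it is impossible if $F(0)=0$.

\emph{Step 2: the translational errors.}
We have $e_p'=e_v-e_p$ and $e_v'=d-e_v$ with $\|d\|\le2c_2$. Hence $E$ is nonincreasing, and
\[
\max\{\|e_p\|,\|e_v\|\}\le14c_2E(0)(1+\tau)\exp(-\tau)+2c_2.
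\]
So the set $\mathcal T$ of times at which $E>1$ is a bounded initial interval, possibly empty. We claim that
\begin{equation}\label{eq:int}
\int_{\mathcal T}\|\nu\|E\,d\tau\le3c_2.
\end{equation}
Where the integrand is nonzero, $\|e_p\|<3c_2$ and $\|e_v\|=14c_2E>14c_2$. The inequality $\|e_v\|>14c_2$ holds only on an initial interval, which we may assume nonempty. Let $\mathbf n:=e_v(0)/\|e_v(0)\|$. Since $\|e_v-\exp(-\tau)e_v(0)\|\le2c_2$, one has $\mathbf n^\top e_v\ge\|e_v\|-4c_2$. On that interval, whenever $|\mathbf n^\top e_p|\le3c_2$,
\[
(\mathbf n^\top e_p)'\ge\|e_v\|-7c_2\ge\|e_v\|/2.
\]
Thus $\mathbf n^\top e_p$ crosses $[-3c_2,3c_2]$ at most once on that interval, and the integral of $\|e_v\|$ over the crossing is at most $12c_2$. As $\|\nu\|\le3c_2$, this proves \eqref{eq:int}.

\emph{Step 3: the auxiliary state.}
Let $J:=\|w\|E$, so that $J(0)\le1$. We have $\lambda\le C(1+J)$ by \eqref{eq:lam}, and $\|N-1\|\le C\kappa J$. Since $\langle w_i,Sw_i\rangle=\lambda\|w_i\|^2$, almost everywhere
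\[
\|w\|'\le(\kappa\lambda-\tfrac12)\|w\|+\|\nu\|.
\]
As long as $\kappa\lambda\le1/4$, it follows that $J'\le-J/4+\|\nu\|E$. By \eqref{eq:int}, and because $\|\nu\|E\le3c_2$ outside $\mathcal T$, this gives $J\le1+15c_2$. Take $\kappa$ so small that this bound on $J$ implies $\kappa\lambda<1/4$ and $\|N-1\|\le1/2$. By continuity these bounds persist, and the solution is complete. After the end $\tau_1$ of $\mathcal T$, with $\tau_1=0$ if $\mathcal T$ is empty, the variables $e_p$, $e_v$ and $w$ are bounded by $C$.

\emph{Step 4: convergence.}
Let $F(0)\ne0$, so that $F$ never vanishes, and let $\tau\ge\tau_1$. Put
\[
\zeta=(\zeta_1,\dots,\zeta_4):=(e_v-d,\ e_p-d,\ w_2-d,\ w_1-d),\qquad\varsigma:=(q,\zeta).
\]
The norms of $e_p$, $e_v$, $w$ and $S$ are at most $C\|\varsigma\|$; for $S$ we use $\|1+\hat mm\|=\|m-\hat m\|\le2\|q\|$. Consequently $\|N-1\|\le C\kappa\|\varsigma\|^2$, and
\begin{equation}\label{eq:F2}
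\big|1-F^2-\|q\|^2\big|\le C\kappa\|\varsigma\|^2.
\end{equation}
Assumption \ref{as} gives
\[
\tfrac12\|m-\hat m\|^2+\|d\|^2=2\|q\times m\|^2+4\|q\times a_I\|^2\ge c\|q\|^2.
\]
Since $\nu(d)=d$, we also have $\|\nu-d\|\le C\|\zeta_2\|$. Substituting in \eqref{eq:lam} and using Young's inequality, we obtain
\begin{equation}\label{eq:lam2}
\lambda\ge c\|q\|^2-C\|\zeta\|^2.
\end{equation}

By \eqref{eq:d} and $1/\gamma\le\kappa$, one has $\|d'\|\le C\kappa\|\varsigma\|$. With $\zeta_0:=0$, it follows that
\[
\|\zeta_i'+\zeta_i\|\le C\|\zeta_{i-1}\|+C\kappa\|\varsigma\|,\qquad i=1,\dots,4.
\]
Because this system is triangular, there are constant weights $k_i\ge1$ such that $V:=\sum_ik_i\|\zeta_i\|^2$ satisfies $V'\le-\|\zeta\|^2+C\kappa^2\|\varsigma\|^2$. Define
\[
H:=-\ln F^2+\kappa MV.
\]
By \eqref{eq:F}, $H'=-2\kappa\lambda+\kappa MV'$. Choose first $M$ large and then $\kappa$ small. Then \eqref{eq:F2}, \eqref{eq:lam2} and $-\ln F^2\ge1-F^2$ give
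\[
H\ge\kappa\|\varsigma\|^2,\qquad H'\le-c\kappa\|\varsigma\|^2,\qquad
1-\exp(-H)\le1-F^2+\kappa MVF^2\le C\|\varsigma\|^2.
\]
The last two inequalities imply
\[
(\exp H-1)'\le-c\kappa(\exp H-1).
\]
Hence $\varsigma$, and with it $\ell$, tends to zero exponentially. If $\ell(0)$ is small, then $J(0)\le1$, $\tau_1=0$ and $\exp H(0)-1\le C\|\varsigma(0)\|^2$. This proves (R1). Condition (R2) holds because the observer is smooth. \hfill$\blacksquare$

\end{document}
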